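# A short proof of fixed-time tracking for penalized microgrid resource management via a constant comparison allocation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Laghrouche and Ait-Amirat showed that a distributed sign-based algorithm tracks the optimum of a penalized time-varying (TV) resource management problem (RMP) after a fixed time (FXT). Their general theorem assumes strongly convex costs with bounded marginal-cost drift, connected undirected switching graphs, a balanced initial state and a sufficiently large gain. This paper gives a short, self-contained proof. The trajectory is compared with an arbitrary constant allocation, so the moving optimum never enters the estimates. The gain threshold improves by a factor of $\sqrt2$. The companion theorem for identical Hessians is shown to fail, with its printed gain, on a path with six nodes. It is replaced by a version with a sharp, graph-dependent threshold.

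**Keywords:** Time-varying optimization; Resource allocation; Fixed-time convergence; Switching graphs; Minimum density

## 1. Introduction

The devices of a microgrid must share a given demand at least cost while their costs change. A common distributed rule moves power along communication links from devices with high marginal cost to devices with low marginal cost. Zhou, Laghrouche and Ait-Amirat [1] study such a rule with a sign term and a superlinear term. Their general result, [1, Theorem 2], allows nonidentical Hessians and switching graphs. It gives exact tracking of the penalized optimum after a time that does not depend on the initial state.

Related analyses are usually organized around the optimum. For static costs, Doostmohammadian et al. [2] take the gap to the optimal value as a Lyapunov function, and Budhraja et al. [3] study FXT gradient flows through gradient dominance and quadratic growth. For TV costs, Xu et al. [4] differentiate the optimality conditions and estimate the velocity of the optimizer. These works concern other algorithms.

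The only earlier proof of [1, Theorem 2] that we know is the original one, which uses the gap to the moving optimal value. That choice calls for four facts about the optimum:

- a formula for the time derivative of its cost;
- a gradient-dominance inequality, imported from [5];
- quadratic growth around it;
- a Karush–Kuhn–Tucker (KKT) characterization.

All four can be avoided. We fix any balanced allocation $Q$ and show that, after a time independent of $Q$, the trajectory costs no more than $Q$. Since $Q$ is arbitrary, this is optimality. Only the times at which $Q$ is cheaper matter, and at those times the definition of strong convexity supplies both estimates on the cost that are needed. Comparison with a constant action is borrowed from regret analysis [6,7]. There the cost difference is accumulated over time, whereas here it is controlled at each instant.

The contributions are the following.

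1) Theorem 2 proves [1, Theorem 2] under hypotheses implied by the original ones, with a smaller gain threshold. No lemma of [1] is invoked.

2) Theorem 1 and Proposition 1 correct the identical-Hessian result [1, Theorem 1]. Its printed gain suffices when every graph has minimum density at least $1/2$, and can fail on any connected graph of smaller minimum density.

Sections 2 and 3 give the notation and the problem. Section 4 proves the theorems, Section 5 gives the counterexample, and Section 6 concludes. The whole proof of the main theorem consists of Lemma 1, the computation in Section 4.1, and Section 4.2.2.

## 2. Preliminaries

### 2.1. Graph Theory

There are $N\ge2$ agents. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\Pi v=v-\frac1N(\mathbf 1^Tv)\mathbf 1$.

A piecewise constant signal selects the communication graph from a finite family of undirected graphs on $\{1,\dots,N\}$. The current graph has edge set $E(t)$, with each edge counted once, and neighbor sets $N_i(t)$. Among the graphs that occur, let $m\le N(N-1)/2$ be the largest number of edges, and let $\lambda$ be the least value of the second smallest Laplacian eigenvalue. If these graphs are connected, then $\lambda>0$, and the Rayleigh principle gives

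$$
\sum_{\{i,j\}\in E(t)}(v_i-v_j)^2\ge\lambda\|\Pi v\|^2,\qquad v\in\mathbb R^N. \tag{1}
$$

### 2.2. Definitions and a Lemma

Fix $\beta>1$ and put $\operatorname{sig}^\beta(r)=|r|^\beta\operatorname{sign}r$. For $\omega,a,b>0$, define

$$
T(\omega,a,b)=\frac1\omega\int_0^\infty\frac{dy}{a+by^\beta}\le\frac{\beta}{\beta-1}\,\frac1{\omega a}\Big(\frac ab\Big)^{1/\beta}. \tag{2}
$$

The bound follows by splitting the integral at $(a/b)^{1/\beta}$ and keeping the larger term of the denominator on each part. The next lemma is the usual FXT comparison argument [8], stated for a function that may change sign.

**Lemma 1.** *Let $F:[0,\infty)\to\mathbb R$ be locally absolutely continuous. Suppose that, almost everywhere on $\{F>0\}$,*

$$
\dot F\le-ay-by^{1+\beta},\qquad y=\sqrt{2\omega F}.
$$

*Then $F(t)\le0$ for all $t\ge T(\omega,a,b)$.*

**Proof.** Suppose $F(t_1)>0$. The function $F$ decreases on every interval where it is positive, so it cannot have risen from zero. Hence $F>0$ on $[0,t_1]$, and there $\dot y=\omega\dot F/y\le-\omega(a+by^\beta)$. Separating variables gives

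$$
\omega t_1\le\int_{y(t_1)}^{y(0)}\frac{dy}{a+by^\beta}<\omega T(\omega,a,b).\qquad\square
$$

## 3. Problem Formulation

Agent $i$ has power $P_i$, cost $C_i(P_i,t)$ and operating limits $P_i^{\min},P_i^{\max}$. In [1] the limits enter through the penalized cost

$$
c_i(p,t)=C_i(p,t)+\zeta\big[h_{\epsilon(t)}(p-P_i^{\max}(t))+h_{\epsilon(t)}(P_i^{\min}(t)-p)\big].
$$

Here $\epsilon(t)=\epsilon_0e^{-\alpha t}$ and $\zeta,\epsilon_0,\alpha>0$. The function $h_\epsilon(g)$ equals $0$ for $g\le0$, equals $g^2/(2\epsilon)$ for $0\le g\le\epsilon$, and equals $g-\epsilon/2$ for $g\ge\epsilon$.

Given the constant total demand $d$, call $P\in\mathbb R^N$ *balanced* if $\mathbf 1^TP=d$. The penalized TV RMP [1, Eq. (10)] is

$$
\text{minimize}\quad c(P,t)=\sum_{i=1}^Nc_i(P_i,t)\quad\text{over balanced }P. \tag{3}
$$

Its solution is denoted by $P^*(t)$.

## 4. Main Results

### 4.1. The FXT Distributed Algorithm

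**Assumption 1.** Every communication graph that occurs is undirected and connected.

**Assumption 2.** There is $\omega>0$ such that every $c_i(\cdot,t)$ is differentiable and $\omega$-strongly convex. Thus, for all $P,Q,t$,

$$
c(P,t)-c(Q,t)\le\nabla_Pc(P,t)^T(P-Q)-\frac\omega2\|P-Q\|^2. \tag{4}
$$

The penalty is convex and differentiable, so Assumption 2 follows from [1, Assumption 3] with $\omega=\min_i\omega_i$.

Let $\xi=\nabla_Pc(P(t),t)$ be the vector of marginal costs, and let $\gamma_1>0$ be the gain. In the power variables, the algorithm of [1] is

$$
\dot P_i=-\sum_{j\in N_i(t)}\big(\gamma_1s_{ij}+\operatorname{sig}^\beta(\xi_i-\xi_j)\big), \tag{5}
$$

where $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=\operatorname{sign}(\xi_i-\xi_j)$ whenever $\xi_i\ne\xi_j$. This is [1, Eq. (14)], with the minus sign acting on both terms as in [1, Eq. (12)].

A *solution* is a locally absolutely continuous function satisfying (5) almost everywhere. Every Filippov solution qualifies, because the conditions on $s_{ij}$ are preserved by limits and convex combinations. All differential relations below hold almost everywhere.

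Each edge contributes opposite amounts to its two endpoints. Hence $\mathbf 1^T\dot P=0$, and a balanced state stays balanced. Put

$$
x=\|\Pi\xi\|,\qquad D=\sum_{\{i,j\}\in E(t)}|\xi_i-\xi_j|,\qquad b=m^{\frac{1-\beta}2}\lambda^{\frac{1+\beta}2}.
$$

Summing edge by edge, as in [1,2], gives

$$
\xi^T\dot P=-\gamma_1D-\sum_{\{i,j\}\in E(t)}|\xi_i-\xi_j|^{1+\beta}\le-\gamma_1D-bx^{1+\beta},\qquad D\ge\sqrt\lambda\,x. \tag{6}
$$

Both inequalities come from (1). The first uses Jensen's inequality for $r\mapsto r^{(1+\beta)/2}$, and the second uses $\|\cdot\|_1\ge\|\cdot\|$.

### 4.2. Convergence Analysis

The two cases are numbered as in [1]. The second is the main theorem and does not depend on the first.

#### 4.2.1. Identical Hessian Case

**Assumption 3.** Along the solution, $\xi$ is locally absolutely continuous and $\dot\xi=H(t)\dot P+v(t)$, with a scalar $H(t)\ge\tau>0$ and $|v_i(t)|\le\kappa$.

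This is [1, Eq. (12)] under [1, Assumption 4], where $H$ is the common Hessian and $v_i=\partial_t\partial_pc_i$.

Let $\partial S$ denote the set of edges leaving a node set $S$. The *minimum density* of Coraggio, DeLellis and di Bernardo [9] is

$$
\delta(G)=\min_{0<|S|<N}\frac{N\,|\partial S|}{2|S|(N-|S|)}.
$$

They use it to bound the sign-coupling gain needed for synchronization. Let $\delta>0$ be its least value among the graphs that occur.

**Theorem 1.** *Let Assumptions 1–3 hold, let $P(0)$ be balanced, and let $\gamma_1>\kappa/(\tau\delta)$. Then $P(t)=P^*(t)$ for all $t\ge T(\tau,a_0,b)$, where $a_0=\sqrt\lambda\,\big(\gamma_1-\kappa/(\tau\delta)\big)$.*

**Proof.** We use the standard decomposition into level sets $S_r=\{i:\xi_i>r\}$. It gives $\Pi\xi=\int_{\mathbb R}\Pi\mathbf 1_{S_r}\,dr$ and $D=\int_{\mathbb R}|\partial S_r|\,dr$. Since $\|\Pi\mathbf 1_S\|_1=2|S|(N-|S|)/N\le|\partial S|/\delta$, we obtain the inequality underlying [9],

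$$
\|\Pi\xi\|_1\le D/\delta.
$$

Take $F=x^2/(2\tau)$, a multiple of the function used in [1] for this case. From $\mathbf 1^T\dot P=0$, $\xi^T\dot P\le0$ and (6),

$$
\dot F=\frac H\tau\,\xi^T\dot P+\frac1\tau(\Pi\xi)^Tv\le\xi^T\dot P+\frac{\kappa}{\tau\delta}D\le-a_0x-bx^{1+\beta}.
$$

Lemma 1, with $\tau$ in place of $\omega$, gives $x=0$ for $t\ge T(\tau,a_0,b)$. Then $\xi$ is a multiple of $\mathbf 1$, and (4) shows that $P(t)$ is cheaper than every other balanced allocation. $\square$

**Remark 1.** If $\delta\ge1/2$, as for complete graphs and stars, Theorem 1 covers the condition $\gamma_1>2\kappa/\tau$ printed in [1, Theorem 1]. Section 5 shows that this condition is insufficient on graphs with $\delta(G)<1/2$.

#### 4.2.2. Nonidentical Hessian Case

**Assumption 4.** There is $\theta\ge0$ such that, for all $i,p,q$, the function $t\mapsto c_i(p,t)-c_i(q,t)$ is Lipschitz with constant $\theta|p-q|$.

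By the mean value theorem, this follows from [1, Assumption 5], which requires $|\partial_tc_i(p,t)-\partial_tc_i(q,t)|\le\theta|p-q|$.

**Theorem 2 (Main theorem).** *Let Assumptions 1, 2 and 4 hold, let $P(0)$ be balanced, and let*

$$
\gamma_1>\frac{2\sqrt N\,\theta}{\omega\sqrt\lambda}.
$$

*Then every solution of (5) satisfies $P(t)=P^*(t)$ for all $t\ge T(\omega,a,b)$, where $a=\gamma_1\sqrt\lambda-2\sqrt N\theta/\omega$.*

**Proof.** Fix any balanced $Q$, constant in time, and set

$$
e(t)=P(t)-Q,\qquad F(t)=c(P(t),t)-c(Q,t).
$$

Since $\mathbf 1^Te=0$, we have $\xi^Te=(\Pi\xi)^Te\le x\|e\|$. Thus (4) gives

$$
F\le x\|e\|-\frac\omega2\|e\|^2\le\frac{x^2}{2\omega}.
$$

Whenever $F>0$, it follows that

$$
\|e\|\le\frac{2x}\omega\qquad\text{and}\qquad y:=\sqrt{2\omega F}\le x. \tag{7}
$$

By convexity and Assumption 4, the map $(P,t)\mapsto c(P,t)-c(Q,t)$ is locally Lipschitz, so $F$ is locally absolutely continuous. Assumption 4 also gives, for $s>t$,

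$$
F(s)-F(t)\le c(P(s),t)-c(P(t),t)+\theta\|e(s)\|_1(s-t).
$$

Hence $\dot F\le\xi^T\dot P+\sqrt N\theta\|e\|$. On $\{F>0\}$, (6) and (7) now yield

$$
\dot F\le-\gamma_1\sqrt\lambda\,x-bx^{1+\beta}+\frac{2\sqrt N\theta}\omega x=-ax-bx^{1+\beta}\le-ay-by^{1+\beta}. \tag{8}
$$

By Lemma 1, $c(P(t),t)\le c(Q,t)$ for all $t\ge T(\omega,a,b)$. This time does not depend on $Q$, so from then on $P(t)$ minimizes (3). The minimizer is unique by strict convexity. $\square$

**Remark 2 (Strength).** The condition in [1, Theorem 2], imposed on every graph that occurs, is $\gamma_1>2\sqrt{2N}\theta/(\omega\sqrt\lambda)$. Theorem 2 therefore contains that result. Its proof uses no second derivatives, Slater condition or minimum dwell time.

The settling-time estimate also improves. The proof in [1] obtains $\dot V\le-a_2V^{1/2}-b_1V^{(1+\beta)/2}$ with

$$
a_2=\tfrac12\gamma_1\sqrt{\omega\lambda}-\theta\sqrt{2N/\omega},\qquad b_1=\tfrac12(\omega\lambda)^{\frac{1+\beta}2}(N^2-N)^{\frac{1-\beta}2}.
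$$

(The exponent of $\omega\lambda$ in $b_1$ is printed there as $1/2$, but the preceding lines give $(1+\beta)/2$.) Inequality (8) has the same form, with coefficients $\sqrt{2\omega}\,a\ge2\sqrt2\,a_2$ and $(2\omega)^{(1+\beta)/2}b\ge2^{\beta+1}b_1$. The bound (2) is therefore smaller than the resulting bound of [1] by a factor of at least $2\sqrt2$.

**Remark 3 (What has been removed).** The edge summation (6) and the scalar comparison are shared with [1]. The four facts about the optimum listed in the introduction are all replaced by (7). In particular, [1, Eq. (23)] differentiates $c(P^*(t),t)$. The penalized cost is not twice differentiable, so that step needs an envelope theorem or a regularity argument for $P^*$. A constant $Q$ needs neither, and even the existence of $P^*(t)$ is not used.

**Remark 4 (Existence).** Under the assumptions of Theorem 2, the set of velocities allowed by (5) is nonempty, compact, convex, locally bounded, measurable in $t$ and upper semicontinuous in $P$. Such an inclusion has local solutions, which continue as long as they stay bounded [10]. Inequality (8) gives $F\le\max\{F(0),0\}$, while strong convexity gives $F\ge\nabla_Pc(Q,t)^Te+\frac\omega2\|e\|^2$. Hence solutions are bounded on bounded time intervals and exist for all $t\ge0$.

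## 5. A Counterexample for Identical Hessians

Once the marginal costs agree, each link can shift power at a rate of at most $\gamma_1$. A sparse cut may then be unable to keep up with the optimum.

**Proposition 1.** *Fix a connected graph $G$, constants $\tau,\kappa>0$ and a gain $0<\gamma_1<\kappa/(\tau\delta(G))$. There is an instance of (3) on $G$, with smooth quadratic costs $C_i$, constant limits and the strictly feasible point $0$, for which:*

1. *$\partial_p^2c_i\ge\tau$ and $|\partial_t\partial_pc_i|\le\kappa$ wherever these derivatives exist;*
2. *every solution with $P(0)=0$ stays strictly within the limits, where all Hessians equal $\tau$;*
3. *no such solution equals $P^*(t)$ for all large $t$.*

**Proof.** Let $S$ attain $\delta=\delta(G)$. Put $u_i=1$ on $S$ and $u_i=-1$ elsewhere, and choose $\rho\in(\gamma_1\tau\delta,\kappa)$. Take $d=0$ and

$$
C_i(p,t)=\frac\tau2p^2-\rho u_ip\sin t.
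$$

Let $X=\big(\rho\sqrt N/(\tau b)\big)^{1/\beta}$, and take limits $\pm R$ with $R>(X+2\rho)/\tau$. For any $\zeta,\epsilon_0>0$, choose $0<\alpha\le(\kappa-\rho)/\zeta$. The penalty is convex and its mixed derivative has modulus at most $\zeta\alpha$. This proves the first claim.

While all $|P_i|<R$, we have $\xi=\tau P-\rho u\sin t$. By (6),

$$
\frac d{dt}\frac{x^2}2\le-\tau bx^{1+\beta}+\rho\sqrt N\,x.
$$

Since $x(0)=0$, it follows that $x\le X$. Moreover,

$$
\tau P=\Pi\xi+\rho\,\Pi u\sin t, \tag{9}
$$

so $|P_i|\le(X+2\rho)/\tau<R$. The limits are thus never reached, which proves the second claim.

Suppose that $P=P^*$ on a half-line. At a minimizer the gradient is normal to the balance hyperplane, so $\Pi\xi=0$ there. Then (9) gives

$$
\sum_{i\in S}\dot P_i=\frac\rho\tau\,\frac{2|S|(N-|S|)}N\cos t=\frac{\rho}{\tau\delta}|\partial S|\cos t.
$$

In (5), however, the power terms vanish and the edges inside $S$ cancel, so $\big|\sum_{i\in S}\dot P_i\big|\le\gamma_1|\partial S|$. Since $\rho/(\tau\delta)>\gamma_1$, this is a contradiction on an interval around each large multiple of $2\pi$. $\square$

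**Remark 5.** The path with six nodes has $\delta=1/3$. With $\tau=\kappa=1$, the gain $\gamma_1=5/2$ meets the condition of [1, Theorem 1], yet tracking fails by Proposition 1. The faulty step is the last inequality of [1, Eq. (20)], which amounts to

$$
\frac1N\sum_{i,j}|\xi_i-\xi_j|\le\sum_i\sum_{j\in N_i}|\xi_i-\xi_j|.
$$

For $\xi=(1,1,1,0,0,0)^T$ on this path, it reads $3\le2$. The error does not affect [1, Theorem 2].

## 6. Conclusion

The general FXT tracking theorem of [1] follows from comparing the trajectory with a constant balanced allocation. The proof uses the definition of strong convexity, one summation over edges and one scalar integral, and it improves the gain and settling-time bounds. For identical Hessians, the threshold $2\kappa/\tau$ should be replaced by $\kappa/(\tau\delta)$, which cannot be lowered on any fixed connected graph.
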